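# WHEN NEWTON-RAPHSON FROM ZERO IS MONOTONIC: LOGISTIC REGRESSION WITH MANY RANDOM COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with one parameter, the Newton-Raphson algorithm started at zero is known to increase the likelihood at every step. We prove a version of this result in every dimension. The model is correctly specified. The covariates are centered normal or, more generally, satisfy sub-Gaussian and smoothness conditions and have a nearly linear regression on the true linear predictor. With $p$ parameters, signal strength $\gamma$ and $n\ge C(1+\gamma)p$ observations, the unmodified algorithm is monotonic and convergent with high probability. For normal covariates this is, up to the constant, the sample size needed for the estimate to exist. The algorithm nears the estimate in about $\log_{3/2}(1+\gamma)$ steps, whereas the lower-bound algorithm needs at least order $\gamma^3$. The design matters: in a model with $N$ stratum intercepts and a growing stratum size, the algorithm passes from divergence to convergence at sizes of order $\log N$.

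*Key words and phrases:* Newton-Raphson algorithm, logistic regression, monotonicity, high dimension, random design, fixed effects.

## 1. Introduction and overview

To fit a logistic regression to data $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, one must find the maximizer $\hat\pi$ of

$$l(\pi)=\sum_{i=1}^n\{y_ix_i^T\pi-\log(1+\exp(x_i^T\pi))\}.\tag{1.1}$$

The textbook method is the Newton-Raphson (NR) algorithm,

$$\pi_0=0,\qquad \pi_{t+1}=\pi_t-\nabla^2l(\pi_t)^{-1}\nabla l(\pi_t).\tag{1.2}$$

It usually works very well, although concavity of $l$ guarantees neither an increase at each step nor convergence.

Böhning and Lindsay (1988) explained this for $p=1$. The curvature of $l$ is greatest at zero and falls off in both directions, so no step of (1.2) can pass the solution. They remarked that the argument does not readily carry over to $p>1$, and for that case they proposed the lower-bound (LB) algorithm, in which a fixed matrix replaces the Hessian. They also left unsettled how the two methods compare when $\hat\pi$ is far from zero.

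Later guarantees for full NR steps require a starting value near the solution (Bach (2010), Sun and Tran-Dinh (2019)). Global results modify the iteration by damping, line search or trust regions (Karimireddy *et al.* (2018), Shea and Schmidt (2024)), or by regularization (Marteau-Ferey *et al.* (2019), Doikov (2023)). Chandrasekher *et al.* (2023) follow the whole path of certain iterative algorithms under a normal design, but with a fresh sample at each step. We know of no comparable result for (1.2) itself.

By contrast, the existence of $\hat\pi$ is well understood. Let the covariates be normal, and let $\gamma$ be the standard deviation of the true linear predictor. Candès and Sur (2020) found the exact asymptotic threshold for existence. Chardon *et al.* (2024), sharpening Kuchelmeister and van de Geer (2023), showed that the critical sample size has order $(1+\gamma)p$ uniformly in $\gamma$.

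The present paper shows that *a sample of this same order makes (1.2) monotonic and convergent* with high probability. All steps use the same data. Every step passes the usual sufficient-increase test, so a backtracking safeguard is never activated. The result holds for correctly specified models with the regular designs of Section 2, which include the centered normal ones.

Three limitations should be stated. Our constants are not explicit. We do not determine what happens between the exact existence threshold and a constant multiple of it. An intercept may be fitted, but its true value must be small relative to $\gamma$.

After Section 2, the paper proceeds as follows. Section 3 studies the population iteration in the direction of the signal, and Section 4 proves the main theorem. Section 5 verifies its conditions in four examples, treats data that may be separated, and compares NR with LB. Section 6 examines a stratified model in which NR diverges with probability tending to one, although $\hat\pi$ exists and $n/p\to\infty$.

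## 2. Notations and definitions

- $\sigma(z)=1/(1+e^{-z})$ and $w=\sigma'$. The functions $w,w',w''$ are $O(e^{-|z|})$.
- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Symmetric matrices are compared in the Loewner ordering.
- For $p\ge2$ a vector is split as $h=(h_1,h')\in\mathbb R\times\mathbb R^{p-1}$, and $e_1=(1,0)$.
- $\|h\|_\gamma^2=h_1^2/(1+\gamma)^2+\|h'\|^2$.

The observations are independent copies of $(x,y)$. The NR algorithm is invariant under invertible linear changes of the covariates. We may therefore choose coordinates, unknown to the algorithm, in which

$$x=(U,\xi),\qquad P(y=1\mid x)=\sigma(\gamma U),\qquad \pi^*=\gamma e_1,\quad\gamma\ge0 .$$

The value $\gamma=\infty$ means that $y=1\{U>0\}$. Suppose that $U$ has a density $q$, and put $V(u)=q(u)E[\xi\xi^T\mid U=u]$. For $K\ge1$ and $\eta\ge0$, we call the design *$(K,\eta)$-regular* if the following hold for all $u\in\mathbb R$ and $\mu\in\mathbb R^p$.

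(A) *Light tails:* $q(u)E[\exp(\mu^Tx)\mid U=u]\le K\exp(K^2\|\mu\|^2)$.

(B) *Smoothness at the decision boundary:* $q(0)\ge1/K$, $V(0)\ge I/K$, and $|q(u)-q(0)|+\|V(u)-V(0)\|\le K|u|$.

(C) *Near linearity:* $q(u)\|E[\xi\mid U=u]\|\le\eta$.

With $\eta=0$, (C) is the linearity condition of Li and Duan (1989). Unless otherwise stated, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $K$.

We record two consequences of (A). Replacing $\mu$ by $\mu+ue_1/(4K^2)$ shows that its left side is at most $K\exp\{2K^2\|\mu\|^2-u^2/(8K^2)\}$. Now put $\mu=Z\theta/(\sqrt8K)$, where $\theta$ is a unit vector, and average over a standard normal $Z$. This gives

$$q(u)E[\exp\{(\theta^Tx)^2/(16K^2)\}\mid U=u]\le2K\exp\{-u^2/(8K^2)\}.\tag{2.1}$$

Thus $q(u)+\|V(u)\|\le Ce^{-cu^2}$, and the left side of (C) is at most $C\sqrt\eta\,e^{-cu^2}$. Integrating (2.1) gives, for $b\ge0$,

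$$E\exp\{(\theta^Tx)^2/(16K^2)-b|U|/8\}\le C/(1+b).\tag{2.2}$$

## 3. Area estimation along the signal

Let $\psi(b)=E[U\sigma(bU)]$, with $\psi(\infty)=E\max(U,0)$. On the line through $e_1$, the population score is $\psi(\gamma)-\psi(b)$ and the curvature is $\psi'(b)=E[U^2w(bU)]$. The NR step on this line is

$$F(b)=b+\frac1{\psi'(b)}\int_b^\gamma\psi'(z)\,dz.\tag{3.1}$$

In the language of Böhning and Lindsay, it replaces an area by a rectangle. For finite $b\in[0,\gamma]$, put

$$r=1+b,\qquad \alpha=r^3\psi'(b),\qquad \beta=(F(b)-b)/r,$$

$$A=r\int w(bu)V(u)\,du,\qquad A_1=-r\int bu\,w'(bu)V(u)\,du.$$

For $b>0$, put also $\lambda=(F(b)-b)/b$ and $J=\lambda A^{-1}A_1$. The matrix $J$ will describe the effect of a step on a small displacement from the line.

**LEMMA 3.1.** *Assume (A) and (B).*

(a) $c\le\alpha\le C$, $cI\le A\le CI$ *and* $\|A_1\|\le C$.

(b) $F(b)\le\gamma$, *and* $c\min(r,\gamma-b)\le F(b)-b\le C\min(r,\gamma-b)$. *If* $b\ge F(0)/2>0$, *then* $\lambda\le C$ *and* $\|J\|\le C$.

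(c) *If $\tau>0$ is small and $1/\tau\le b\le\tau\gamma$, then $\lambda=1/2+O(\tau)$ and $J=I/2+O(\tau)$.*

PROOF. The upper bounds in (a) follow from (2.1). For the lower bounds, integrate only over $|u|\le1/(2K^2r)$. There $|bu|\le1$, $q\ge1/(2K)$ and $V\ge I/(2K)$.

Since $\psi'$ is decreasing, (3.1) gives $F(b)\le\gamma$. By (a), $F(b)-b$ is within constant factors of

$$r^3\int_b^\gamma(1+z)^{-3}dz=\frac r2\Big\{1-\frac{r^2}{(1+\gamma)^2}\Big\},$$

and hence of $\min(r,\gamma-b)$. In particular $F(0)\ge c\min(1,\gamma)$ and $F(b)-b\le C\{b+\min(1,\gamma)\}$. This proves (b).

For (c), a change of variable and (B) give

$$\psi'(z)=z^{-3}q(0)\{1+O(\tau)\}\int s^2w(s)\,ds\qquad(z\ge b).$$

Hence $\lambda=\frac12(1-b^2/\gamma^2)\{1+O(\tau)\}$. Since $\int w=-\int sw'(s)\,ds=1$, the same change of variable shows that $A$ and $A_1$ both equal $V(0)+O(\tau)$. □

Part (c) is the mechanism behind the theorem. Over most of the way to a distant solution, a step multiplies the signal coordinate by $3/2$ and *halves* the remaining coordinates. Errors in those coordinates therefore do not accumulate, however long the path is.

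## 4. The Newton-Raphson algorithm from zero

We now compare the sample iteration with the population one, as Balakrishnan *et al.* (2017) did for the EM algorithm. The comparison must hold at every scale between $0$ and $\gamma$, and at points which depend on the data.

Fix a finite $b\in[0,\gamma]$ and write

$$m=n/r,\qquad s_i=bU_i,\qquad \tilde x_i=(rU_i,\xi_i)=x_i+s_ie_1.$$

The *coordinates at $b$* are given by $\pi(h)=(b+rh_1,h')$, so that $x_i^T\pi(h)=s_i+\tilde x_i^Th$. This scaling reflects the two orders of curvature, $r^{-3}$ and $r^{-1}$, which are also central in Chardon *et al.* (2024). Put

$$L(h)=\frac{l(\pi(h))}m,\qquad g=\nabla L(0),\qquad H(h)=-\nabla^2L(h),\qquad Q[\phi]=\frac1m\sum_i\phi(s_i)\tilde x_i\tilde x_i^T.$$

We use a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear or quadratic form on this net. Throughout the section the design is $(K,\eta)$-regular, and $\tau>0$ is smaller than a constant depending on $K$.

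**LEMMA 4.1.** *Let $p\le\nu\le m$ and $|\phi(s)|\le Ce^{-|s|/4}$. Each of the bounds*

$$\|g-Eg\|\le C\sqrt{\nu/m},\qquad\|Q[\phi]-EQ[\phi]\|\le C\sqrt{\nu/m}$$

*fails with probability at most $2e^{-\nu}$. Also $\|EQ[\phi]\|\le C$.*

PROOF. For a unit vector $\theta$, let $Z$ be either $\phi(s)(\theta^T\tilde x)^2$ or $(y-\sigma(s))\theta^T\tilde x$. In the first case,

$$|Z|\le Ce^{-|s|/8}\{1+(\theta^Tx)^2\}.$$

In the second, $|\theta^T\tilde x|\le|\theta^Tx|+|s|$, and $b\le\gamma$ implies $E[|y-\sigma(s)|^j\mid x]\le2e^{-|s|}$ for $j\ge1$.

In both cases (2.2) gives $E|Z|^j\le C^jj!/r$. By Bernstein's inequality (Boucheron *et al.* (2013), Theorem 2.10),

$$P\Big\{\Big|\sum_i(Z_i-EZ_i)\Big|>C(\sqrt{mz}+z)\Big\}\le2e^{-z}.$$

Take $z=4\nu$ and sum over the net. The last assertion follows from the moment bound with $j=1$. □

Even a small $h$ can change some fitted values greatly. The next lemma shows that the affected observations have little influence. Separating such observations is a familiar device in covariance estimation (Adamczak *et al.* (2010)). Here the threshold grows with the distance from the decision boundary, which avoids a logarithmic loss.

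**LEMMA 4.2.** *Let $p\le\nu\le\tau m$, and put $S(h)=\{i:|\tilde x_i^Th|>\tau(1+|s_i|)\}$. With probability at least $1-e^{-\nu}$,*

$$\Big\|\sum_{i\in S(h)}\tilde x_i\tilde x_i^T\Big\|\le C\tau m\qquad\text{for all }\|h\|\le\tau^2.$$

PROOF. Let $a_i=1+|s_i|$ and $\Lambda=\log(1/\tau)\ge1$. For $\theta$ in the net, put

$$Z_i=(\theta^Tx_i)^2/(16K^2)-\Lambda a_i^2.$$

By (2.2), $Ee^{Z_i}\le C\tau/r$. Summing over all subsets $S$ of the sample,

$$E\sum_S\exp\Big(\sum_{i\in S}Z_i\Big)=(1+Ee^{Z_1})^n\le e^{C\tau m}.$$

By Markov's inequality, with probability at least $1-e^{-\nu}$ we have $\sum_SZ_i\le C\tau m+4\nu$ for every $S$ and every net point. Since $\tilde x_i=x_i+s_ie_1$, it follows that

$$W_S:=\Big\|\sum_S\tilde x_i\tilde x_i^T\Big\|\le C\Big(\tau m+\Lambda\sum_Sa_i^2\Big)\qquad\text{for every }S.$$

For $S=S(h)$ we have $\sum_Sa_i^2\le\tau^{-2}\|h\|^2W_S\le\tau^2W_S$. As $C\Lambda\tau^2\le1/2$ for small $\tau$, this term can be absorbed on the left. □

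Let $0<\zeta\le\tau$, and suppose that $\eta\le\zeta^2$ and $p\le\zeta^2m$. Take $\nu=\zeta^2m$. Let $G_b$ be the event that the conclusions of both lemmas hold, for the three weights $w(s)$, $-sw'(s)$ and $e^{-|s|/4}$. Then $P(G_b^c)\le9\exp(-\zeta^2m)$.

On $G_b$ we have $\|Q[e^{-|s|/4}]\|\le C$ and

$$g=\alpha\beta e_1+O(\zeta),\qquad Q[w]=D+O(\zeta),\qquad Q[-sw']=D_1+O(\zeta),\tag{4.1}$$

where $D=\operatorname{diag}(\alpha,A)$ and $D_1=\operatorname{diag}(\alpha_1,A_1)$ for some $\alpha_1=O(1)$. Indeed, $Eg_1=r^2\{\psi(\gamma)-\psi(b)\}=\alpha\beta$, and the displayed blocks are the diagonal blocks of the expectations. The off-diagonal blocks and $Eg'$ have norm at most

$$C\sqrt\eta\;r\int(1+r|u|)e^{-b|u|/4-cu^2}du\le C\zeta.$$

**LEMMA 4.3.** *On $G_b$, the following hold for all $\|h\|\le\tau^2$.*

(a) $H(h)=D+O(\tau)$.

(b) *Suppose that $h=0$, or that $b\ge F(0)/2>0$. Then the NR step from $\pi(h)$ leads to $\pi(\bar h)$, where*

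$$|\bar h_1-\beta|\le C(\|h\|+\zeta),\qquad\|\bar h'-Jh'\|\le C(\tau\|h\|+\zeta).$$

*The term $Jh'$ is read as zero when $h=0$.*

PROOF. Put $d_i=\tilde x_i^Th$. Call numbers $\rho_i$ *negligible* if

$$|\rho_i|\le C\big(\tau e^{-|s_i|/4}+1\{i\in S(h)\}\big).$$

On $G_b$, such numbers satisfy $\|m^{-1}\sum\rho_i\tilde x_i\tilde x_i^T\|\le C\tau$.

If $|d_i|\le(1+|s_i|)/2$, every point between $s_i$ and $s_i+d_i$ has modulus at least $(|s_i|-1)/2$. The mean value theorem therefore shows that the numbers $w(s_i+d_i)-w(s_i)$ are negligible. This proves (a).

For (b), define

$$f_i(z)=y_i-\sigma(z)-w(z)\{F(b)U_i-z\}.$$

Since $F(b)U_i=s_i+\beta\tilde x_i^Te_1$, the NR equations can be written as

$$H(h)(\bar h-\beta e_1)=\frac1m\sum_i\tilde x_if_i(s_i+d_i).\tag{4.2}$$

At $h=0$ the right side is $g-\beta Q[w]e_1=O(\zeta)$, which settles that case.

Otherwise $F(b)U_i=(1+\lambda)s_i$ with $\lambda\le C$, and

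$$f_i'(z)=-w'(z)\{(1+\lambda)s_i-z\}.$$

If $|d_i|\le(1+|s_i|)/2$, both $|f_i'|$ and $|f_i''|$ are at most $C(1+|s_i|)e^{-|s_i|/2}$ between $s_i$ and $s_i+d_i$. For larger $|d_i|$, we use $\sup_z|f_i(z)|\le C(1+|s_i|)$. Thus $|f_i(s_i+d_i)-f_i(s_i)|\le C|d_i|$ in all cases. Applying Taylor's formula when $i\notin S(h)$, we obtain

$$f_i(s_i+d_i)=f_i(s_i)+\{-\lambda s_iw'(s_i)+\rho_i\}d_i$$

with negligible $\rho_i$. By (4.1), (4.2) and part (a),

$$\bar h-\beta e_1=\lambda D^{-1}D_1h+O(\tau\|h\|+\zeta).\qquad\square$$

We next join the steps together. Write $\pi_t=(b_t,v_t)$ and fix $R\ge1$. Call a time $t$ *early* if, for all $j\le t$,

$$b_j\le R\qquad\text{and}\qquad1+b_j<(1-\tau^2/8)(1+\gamma).$$

By Lemma 3.1 there is a $C_1\ge1$ such that $F(b)\le C_1R$ whenever $b\le\min(\gamma,R)$. The *grid* consists of those of the numbers $\gamma$ and $(1+\zeta)^j-1$, $j\ge0$, which are at most $\min(\gamma,C_1R)$.

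**LEMMA 4.4.** *Given $K$ and small $\tau$, there are $\Gamma\ge1$, $\zeta>0$ and $C_*$ with the following property. Let $\eta\le\zeta^2$, $\gamma\in[0,\infty]$ and $n\ge C_*Rp$. With probability at least $1-\exp\{-n/(C_*R)\}$, the event $G_b$ holds at every grid point, and for every early $t$:*

(a) $\|v_{t+1}\|\le\Gamma\zeta\le\tau^2/8$ *and* $b_{t+1}\le\gamma+\tau^2(1+\gamma)/8$.

(b) *The ratio $(1+b_{t+1})/(1+b_t)$ lies in $[1+c\tau^2,C]$. It equals $3/2+O(\tau)$ for all but at most $\Gamma$ early times.*

(c) $l(\pi_{t+1})-l(\pi_t)\ge(1/2-\tau)\nabla l(\pi_t)^T(\pi_{t+1}-\pi_t)$.

*The number $\zeta$ can be taken as small as desired by increasing $C_*$.*

PROOF. We choose $\Gamma$ first, then $\zeta$, and then $C_*$. Put $z=\zeta^2n/(2C_1R)$. For large $C_*$ we have $z\ge p$, and the probability that some $G_b$ fails is at most

$$9e^{-z}+9\sum_{j\ge0}\exp\{-z(1+\zeta)^j\}\le\exp\{-n/(C_*R)\}.$$

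Suppose that none fails. By $G_0$ the design matrix has full rank, so all iterates are defined.

We use induction on $t$. Let $b$ be the largest grid point not exceeding $b_t$. In the coordinates at $b$, the iterate $\pi_t$ has $0\le h_1\le\zeta$ and $\|h\|\le2\Gamma\zeta\le\tau^2$.

We check that Lemma 4.3(b) applies. At $t=0$ we have $h=0$, and so $b_1=F(0)+O(\zeta)$. Since time $0$ is early, $F(0)\ge c\tau^2$. At later times $b_t\ge b_1$, which gives $b\ge F(0)/2$ for small $\zeta$. Hence

$$b_{t+1}=F(b)+O(\Gamma\zeta r),\qquad\|v_{t+1}\|\le(\|J\|+C\tau)\|v_t\|+C\zeta.\tag{4.3}$$

Because $t$ is early, Lemma 3.1(b) gives $c\tau^2\le\beta\le C$. The ratio in (b) is $1+\beta+O(\Gamma\zeta)$, so it lies in the stated interval for small $\zeta$. The bound on $b_{t+1}$ follows from $F(b)\le\gamma$.

Call a step *exceptional* if $b<1/\tau$ or $b>\tau\gamma$. At such a step, $1+b_t$ lies in $[1,4/\tau]$ or in $[\tau(1+\gamma),1+\gamma]$. The geometric growth just proved limits the number of these steps to $M=C\tau^{-2}\log(1/\tau)$. This number does not depend on $\Gamma$ or $\zeta$.

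At every other step, Lemma 3.1(c) shows that the ratio is $3/2+O(\tau)$ and that $\|J\|+C\tau\le3/4$. At exceptional steps the latter factor is at most $C$. Since $v_0=0$, iteration of (4.3) gives

$$\|v_{t+1}\|\le C^{M+1}\zeta\sum_{j\ge0}(3/4)^j .$$

We take $\Gamma=\max(M,4C^{M+1})$. This closes the induction and proves (a) and (b).

For (c), we use the area argument of Böhning and Lindsay on the line through $e_1$. The sample curvature $\sum U_i^2w(bU_i)$ is decreasing in $b\ge0$. Therefore

$$L(\beta e_1)-L(0)\ge g_1\beta-Q[w]_{11}\beta^2/2=\alpha\beta^2/2+O(\zeta).$$

The gradient of $L$ is bounded on $\|h\|\le\tau^2$, so $l(\pi_t)-l(be_1)=O(\Gamma\zeta m)$. Now use the coordinates at the largest grid point not exceeding $F(b)$. That point is at least $b$, and both $\pi_{t+1}$ and $F(b)e_1$ have coordinates $O(\Gamma\zeta)$ there. Thus $l(\pi_{t+1})-l(F(b)e_1)=O(\Gamma\zeta m)$ as well. Together,

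$$l(\pi_{t+1})-l(\pi_t)\ge m\{\alpha\beta^2/2-C\Gamma\zeta\}.$$

On the other hand, (4.1) and Lemma 4.3 give

$$\nabla l(\pi_t)^T(\pi_{t+1}-\pi_t)=m\{\alpha\beta^2+O(\Gamma\zeta)\}.$$

Since $\alpha\beta^2\ge c\tau^4$, part (c) follows for small $\zeta$. □

**THEOREM 4.1.** *For every $K\ge1$ and $\delta\in(0,1/2)$ there are $\eta>0$ and $C_*$, depending on nothing else, with the following property. Let the design be $(K,\eta)$-regular, let $0\le\gamma<\infty$, and suppose that*

$$n\ge C_*(1+\gamma)p.$$

*With probability at least $1-\exp\{-n/(C_*(1+\gamma))\}$, the function $l$ has a unique maximizer $\hat\pi$, with $\|\hat\pi-\pi^*\|_\gamma\le\delta$, and the sequence (1.2) has these properties.*

(a) *Monotonicity: for all $t\ge0$,*

$$l(\pi_{t+1})-l(\pi_t)\ge(1/2-\delta)\,\nabla l(\pi_t)^T(\pi_{t+1}-\pi_t),$$

*and the right side is positive unless $\pi_t=\hat\pi$.*

(b) *Convergence: there is a $T\le(1+\delta)\log_{3/2}(1+\gamma)+C_*$ such that*

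$$\|\pi_t-\hat\pi\|_\gamma\le\delta^{\,t-T+1}\qquad\text{for all }t\ge T.$$

(c) *Sharpness of the base $3/2$: for all $t$, $\|\pi_t\|\le C_*(3/2+\delta)^t$.*

PROOF. Take $\tau$ to be a small multiple of $\delta$, and apply Lemma 4.4 with $R=1+\gamma$. Let $T$ be the first time which is not early. By that lemma $T$ is finite, and

$$(3/2-C\tau)^{T-\Gamma}\le1+b_T\le2(1+\gamma).$$

This gives the bound on $T$. The lemma also gives (a) for $t<T$, (c) for $t\le T$, and $\|\pi_T-\pi^*\|_\gamma\le\tau^2/4$. If $T=0$, the last inequality follows directly from the definition of an early time.

Now use the coordinates at $\gamma$. Here $\beta=0$, so $g=O(\zeta)$. Also $H(h)=D+O(\tau)\ge cI$ for $\|h\|\le\tau^2$. On this ball,

$$L(h)\le L(0)+\|g\|\|h\|-c\|h\|^2.$$

For small $\zeta$, strict concavity implies that $L$ has a unique global maximizer $\hat h$, and that

$$\|\hat h\|\le C\|g\|\le\tau^2/4.\tag{4.4}$$

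The ball of radius $\tau^2/2$ about $\hat h$ contains the $T$-th iterate and lies within $\|h\|\le\tau^2$. For $h$ in this ball, let $\tilde H$ be the average of $H$ on the segment from $\hat h$ to $h$. The next iterate satisfies

$$\bar h-\hat h=H(h)^{-1}\{H(h)-\tilde H\}(h-\hat h).$$

Hence $\|\bar h-\hat h\|\le C\tau\|h-\hat h\|\le\delta\|h-\hat h\|$. This proves (b). It also proves the rest of (c), since later iterates have norm at most $C(1+b_T)$.

Finally, with $d=\bar h-h$, Taylor's formula gives

$$L(\bar h)-L(h)=\{1/2+O(\tau)\}d^TH(h)d=\{1/2+O(\tau)\}\nabla L(h)^Td.$$

This completes (a). □

The convergence is of course ultimately quadratic. For later use, note that every iterate in the proof has $\|v_t\|\le1$.

## 5. Applications

### 5.1 *Regular designs*

*Example A.* (Normal covariates) Let $x$ be centered normal with any nonsingular covariance matrix, and let $\pi^*$ be arbitrary. After whitening and rotation, $(U,\xi)$ is standard normal and $\gamma^2=\operatorname{Var}(x^T\pi^*)$. Conditions (A)–(C) hold with an absolute $K$ and $\eta=0$.

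Here the sample size in Theorem 4.1 is best possible up to its constant. Chardon *et al.* (2024) show that, for $n$ below a small absolute multiple of $(1+\gamma)p$, the probability that $\hat\pi$ exists is exponentially small in $p$.

*Example B.* (An intercept) Add an intercept to Example A, and suppose that its true value is $\epsilon\gamma$, with $|\epsilon|\le1$. Replacing $(x_i,y_i)$ by $(-x_i,1-y_i)$ does not change $l$, so we may do this at random.

In suitable coordinates we then have $x=S(Z+\epsilon,1,Z')$, where $S$ is a random sign and $(Z,Z')$ is standard normal. With $\varphi$ the normal density,

$$q(u)=\{\varphi(u-\epsilon)+\varphi(u+\epsilon)\}/2,\qquad V(u)=q(u)I.$$

Conditions (A) and (B) hold with an absolute $K$. The left side of (C) is $|\varphi(u-\epsilon)-\varphi(u+\epsilon)|/2\le|\epsilon|$. Thus the theorem applies when $|\epsilon|\le\eta$.

*Example C.* (Many irrelevant covariates) Let $U$ have a Lipschitz density which is positive at zero and bounded by $Ce^{-cu^2}$. Let $\xi$ be independent of $U$, centered and sub-Gaussian, with identity covariance. It may be discrete. Then (A)–(C) hold with $\eta=0$. So the scalar theorem of Böhning and Lindsay survives the addition of order $n/(1+\gamma)$ irrelevant covariates.

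*Example D.* (Independent covariates with many small effects) Let the coordinates of $x$ be independent, with mean zero, variance one, and a common density of bounded support and bounded variation. Let $\pi^*=\gamma\theta$, where $\|\theta\|=1$, and put $\epsilon=\max_j|\theta_j|$. In this example, constants depend only on the density.

We show that the design is $(K,C\epsilon)$-regular for small $\epsilon$, where $U=\theta^Tx$ and $\xi$ is the projection of $x$ on $\theta^\perp$. This is an instance of the near linearity of high-dimensional projections (Hall and Li (1993)).

Put $\chi(z)=Ee^{zx_1}$. For real $a$ and $\omega$,

$$|\chi(a+i\omega)|\le e^{Ca^2}(1+c\omega^2)^{-1/2}.\tag{5.1}$$

For $|a|>1$ this follows by integration by parts. For $|a|\le1$, the tilted densities have uniformly bounded support and variation. Their characteristic functions are therefore at most $C/|\omega|$ in modulus, and at most $1-c\omega^2$ on any fixed bounded range. Together with $\chi(a)\le e^{Ca^2}$, this gives (5.1).

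Let $\epsilon^2\le1/20$. By concavity of the logarithm, the product of $(1+c\omega^2\theta_j^2)^{-1/2}$ over all but at most two indices is bounded by $\kappa(\omega)=(1+c\omega^2/20)^{-5}$. The Fourier transform of $q(u)E[Z\mid U=u]$ is $E[Ze^{i\omega U}]$. Inversion with $Z=\exp(\mu^Tx)$ therefore proves (A).

Next, uniformly in real $a$,

$$Ex_1e^{iax_1}=ia\chi(ia)+O(a^2),\qquad Ex_1e^{iax_1}=O(|a|),\qquad Ex_1^2e^{iax_1}=\chi(ia)+O(|a|).$$

By independence, in Euclidean and operator norm respectively,

$$E[xe^{i\omega U}]=i\omega\theta\,Ee^{i\omega U}+O(\epsilon\omega^2\kappa),$$

$$E[xx^Te^{i\omega U}]=(I-\omega^2\theta\theta^T)Ee^{i\omega U}+O(\epsilon(1+|\omega|^3)\kappa).$$

For the second bound, note that an off-diagonal error entry is $O(\epsilon|\omega|^3|\theta_j\theta_k|\kappa)$.

Project on $\theta^\perp$ and invert. We obtain (C) with $\eta=C\epsilon$, the Lipschitz bounds in (B), and $V(0)=q(0)I+O(\epsilon)$. Finally, $q(0)\to\varphi(0)$ as $\epsilon\to0$, by the central limit theorem and dominated convergence. This completes (B).

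### 5.2 *Data which may be separated*

When $\gamma$ is much larger than $n/p$, there may be no maximizer. The early iterates remain useful. The following rule uses only the Euclidean norm of Section 2, and requires no knowledge of $\gamma$ or $e_1$.

**THEOREM 5.1.** *For every $K$ there are $\eta>0$ and $C'$ with the following property. Let the design be $(K,\eta)$-regular, let $1\le\gamma\le\infty$, and let $p\le\nu\le n/C'$. Stop (1.2) at the first iterate with norm at least $R=n/(C'\nu)$, or after $\lceil C'\log(n/\nu)\rceil$ steps if that comes sooner. With probability at least $1-3e^{-\nu}$, every step taken is monotonic, and the last iterate $\bar\pi$ satisfies*

$$\Big\|\frac{\bar\pi}{\|\bar\pi\|}-e_1\Big\|\le C\Big(\frac\nu n+\sqrt{\frac\nu{\gamma n}}\Big).$$

PROOF. Use the constants belonging to $\delta=1/4$, and take $C'$ large.

If $\gamma\ge4R$, every time before stopping is early. By Lemma 4.4, with probability at least $1-e^{-\nu}$, the steps are monotonic and the norm reaches $R$ within the allotted number. At that time $b_t>0$ and $\|v_t\|\le1$. The error in direction is then at most $2/R$.

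If $\gamma<4R$, Theorem 4.1 applies, with failure probability at most $e^{-\nu}$. Should the norm reach $R$, the same bound holds. Otherwise $\|\bar\pi-\hat\pi\|_\gamma\le\nu/n$, and the first coordinate of $\bar\pi$ is at least $\gamma/2$. At $b=\gamma$ we have $Eg=0$. Lemma 4.1 and (4.4) thus give $\|\hat\pi-\pi^*\|_\gamma\le C\sqrt{\gamma\nu/n}$, except with probability $2e^{-\nu}$. Dividing by $\gamma/2$ finishes the proof. □

With $\nu=p$, this is the rate which Hsu and Mazumdar (2024) showed to be optimal for normal designs, up to logarithmic factors. Here it is attained by $O(\log(n/p))$ ordinary NR steps.

### 5.3 *Comparison with the lower-bound algorithm*

Let $X$ be the design matrix. The LB algorithm started at zero is

$$\pi^{lb}_{t+1}=\pi_t^{lb}+4(X^TX)^{-1}\nabla l(\pi_t^{lb}).$$

It is a gradient method in a fixed metric, and standard arguments bound its progress.

**THEOREM 5.2.** *Under the assumptions of Theorem 4.1, let $\gamma\ge1$. With probability at least $1-3\exp\{-n/(C_*(1+\gamma))\}$,*

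$$\|\pi_t^{lb}\|\le Ct^{1/3}\qquad\text{for }1\le t\le\gamma^3.$$

PROOF. Put $f=-l/n\ge0$ and $\|\pi\|_*^2=\pi^TX^TX\pi/(4n)$. On $G_0$ this norm is within constant factors of $\|\pi\|$. The quadratic bound defining LB, together with convexity of $f$, gives for every $\pi$

$$f(\pi^{lb}_{t+1})\le f(\pi)+\tfrac12\|\pi_t^{lb}-\pi\|_*^2-\tfrac12\|\pi^{lb}_{t+1}-\pi\|_*^2.\tag{5.2}$$

Summation and monotonicity give $f(\pi_t^{lb})\le f(\pi)+\|\pi\|_*^2/(2t)$.

Let $Z$ be the negative log-likelihood of one observation at $be_1$, where $1\le b\le\gamma$. The response differs from $1\{U>0\}$ with conditional probability at most $e^{-b|U|}$. Therefore

$$Ee^{Z/2}\le1+3Ee^{-b|U|/2}\le1+C/b.$$

By Markov's inequality, $f(be_1)\le C/b$ for all powers of two $b\in[1,\gamma]$, except with probability $2e^{-n/\gamma}$. Choosing $b\in(t^{1/3}/2,t^{1/3}]$ gives $f(\pi_t^{lb})\le Ct^{-1/3}$.

Now apply (5.2) with $\pi$ equal to the current iterate. By the Cauchy-Schwarz inequality, the steps from time $t$ to time $2t$ have total $\|\cdot\|_*$-length at most

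$$\{2tf(\pi_t^{lb})\}^{1/2}\le Ct^{1/3}.$$

The first step has bounded length. Summing over powers of two proves the result. □

For large $\gamma$, LB therefore needs at least order $\gamma^3$ steps to reach half the length of $\hat\pi$. NR needs about $\log_{3/2}\gamma$. The saving of matrix inversions is thus offset when the signal is strong enough.

## 6. Divergence in stratified models

A large ratio $n/p$ does not by itself make NR reliable. Consider $N$ strata, each of size $k$. The observations are independent, each has a standard normal covariate $U$, and $P(y=1\mid U)=\sigma(\gamma U)$. We fit the linear predictor $a_j+bU$ in stratum $j$.

The true intercepts are all zero, so they start at their correct values. As is customary, strata with constant response are discarded. The main departure from Section 2 is that standardized stratum indicators do not satisfy (A) with a fixed $K$. In this section, constants may depend on $\gamma$.

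**THEOREM 6.1.** *Fix $0<\gamma<\infty$. There are positive constants $c_\gamma$ and $C_\gamma$ such that, as $N,k\to\infty$, the following hold with probability tending to one. The likelihood has a unique maximizer $\hat\pi$, and:*

(a) *If $k\ge C_\gamma\log N$, the sequence (1.2) converges to $\hat\pi$.*

(b) *If $k\le c_\gamma\log N$, then $\|\pi_t\|\to\infty$ and $l(\pi_t)\to-\infty$ as $t\to\infty$.*

PROOF. *Existence.* It suffices to exclude nonzero parameters with $(2y-1)(a_j+bU)\ge0$ for all observations. With probability tending to one, some stratum has a success at a larger $U$ than a failure, and some stratum has the reverse. This forces $b=0$. Since every retained stratum has both responses, all $a_j$ then vanish.

*The slope stays bounded.* Let $\langle\cdot\rangle_j$ denote an average within stratum $j$, with $\sigma$ and $w$ evaluated at $a_j+bU$. Put $\bar U_j=\langle wU\rangle_j/\langle w\rangle_j$. The NR equations are

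$$b^+-b=\frac{\sum_j\langle(U-\bar U_j)(y-\sigma)\rangle_j}{\sum_j\langle w(U-\bar U_j)^2\rangle_j},\qquad a_j^+-a_j=\frac{\langle y-\sigma\rangle_j}{\langle w\rangle_j}-\bar U_j(b^+-b).\tag{6.1}$$

Call a stratum *typical* if its averages of $y-\sigma$, $U(y-\sigma)$, $w$, $wU$ and $wU^2$ are within $\zeta$ of their expectations, uniformly over $|a_j|\le1$ and $|b|\le\gamma+1$. For $\zeta<1/2$, typical strata are not discarded.

For fixed $\zeta$, a stratum is atypical with probability exponentially small in $k$. To see this, truncate $U$ and use Bernstein's inequality for the tail of the envelope $1+U^2$. Then apply the same inequality on a finite net of parameter values.

Whatever the value of $a_j$, a stratum contributes at most $4(1+\max U^2)$ in absolute value to either sum in (6.1). This is because $\bar U_j$ lies within the range of its covariates. By the Cauchy-Schwarz and Markov inequalities, these bounds total $o_P(N)$ over the atypical strata. We may thus assume that they total at most $\zeta N$.

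Let $b_t^0$ be the iterates of $F$ from zero. They increase to $\gamma$, by Lemma 3.1(b). Let $E_t$ be the maximum of $|b_t-b_t^0|$ and of $|a_{j,t}|$ over typical strata. Define $E_t^*$ in the same way, with $\gamma$ in place of $b_t^0$.

At $a_j=0$, the expectations of $y-\sigma$ and $wU$ vanish by symmetry. Those of $w$ and $wU^2$ are bounded away from zero. Hence (6.1) gives

$$E_{t+1}\le C(E_t+\zeta)$$

when $E_t$ and $\zeta$ are small.

Near $(0,\gamma)$, let $D_*=\operatorname{diag}(Ew(\gamma U),EU^2w(\gamma U))$. A typical stratum has average score

$$-D_*(a_j,b-\gamma)^T+O((E_t^*)^2+\zeta)$$

and average information $D_*+O(E_t^*+\zeta)$. Substitution in (6.1) gives, when $E_t^*$ and $\zeta$ are small,

$$E_{t+1}^*\le C\{(E_t^*)^2+\zeta\}.$$

Choose a small $\rho$, then a time $t_0\ge1$ with $\gamma-b_{t_0}^0\le\rho/2$, and then a sufficiently small $\zeta$. The two recursions give $E_t\le\rho/2$ for $t\le t_0$, and $E_t^*\le\rho$ for all $t\ge t_0$. In particular,

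$$b_1\ge F(0)/2>0,\qquad|b_t|\le\gamma+1\quad\text{for all }t.\tag{6.2}$$

*Proof of (a).* For large $C_\gamma$, all strata are typical with probability tending to one. NR then maps the cube $E^*\le\rho$ continuously into itself. It has a fixed point there, which must be $\hat\pi$.

Divide each intercept score by $k$ and the slope score by $Nk$. This does not change NR. Throughout the cube, the Jacobian of the scaled score differs by $O(\rho+\zeta)$, in maximum row-sum norm, from a fixed diagonal matrix with bounded inverse. As in the proof of Theorem 4.1, each step multiplies the maximum-norm error by $O(\rho+\zeta)<1$.

*Proof of (b).* Fix a large $M$. Consider a stratum with $\lfloor k/2\rfloor$ covariates in $[M,M+1]$, the others in $[-M-1,-M]$, and exactly $\lfloor3k/4\rfloor$ successes. This configuration has probability at least $e^{-C_Mk}$. For $c_\gamma=1/(2C_M)$, such a stratum occurs with probability tending to one.

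Let $a_t$ be its intercept, and put $P=(\gamma+1)(M+1)$. We may assume that $k\ge20$, so that $0.7\le\langle y\rangle\le0.75$. After one step its linear predictors are

$$4(\langle y\rangle-1/2)+b_1(U-\langle U\rangle).$$

By (6.2), for large $M$ these have the sign of $U$ and modulus at least $cM$. Hence $\langle y-\sigma\rangle\ge1/10$ and $\langle w\rangle\le e^{-cM}$. Also $|a_1|\le1+P$. For sufficiently large $M$, (6.1) gives

$$a_2\ge e^{cM}/10-1-3P\ge2P+10.$$

Whenever $|a_t|\ge2P+10$, all linear predictors in the stratum have the same sign and modulus at least $|a_t|/2+5$. Then $|\langle y-\sigma\rangle|\ge1/5$, and

$$|a_{t+1}|\ge\tfrac15e^{|a_t|/2+5}-|a_t|-2P\ge2|a_t|.$$

Thus $|a_t|\to\infty$. Since the stratum contains both responses and the slope is bounded, $l(\pi_t)\to-\infty$. □

In the situation of part (b) a safeguard is needed, and the LB algorithm still converges monotonically.
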